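# Least Favorable Group Sizes for Differentially Private Analysis of Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private ANOVA test of Swanberg et al. cannot see the group sizes, so it simulates its reference distribution with equal groups. We ask how the least favorable group sizes depend on the amount of privacy noise. With enough noise, equal groups are least favorable at every significance level. With little noise this fails for every number of groups $k\ge3$, and for odd $k$ the type I error can exceed its nominal value by an unbounded factor. For large $k$ we locate the transition. If $1/\lambda$ is the standardized noise scale and $\alpha$ is the level, it occurs when $\min\{\lambda^2,2\log(1/\alpha)\}$ crosses $4k\log k$. Below this threshold equal groups are exactly least favorable. Above it the worst case is asymptotically attained by two large groups and $k-2$ small ones, and we compute the resulting error rate.

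## 1 Introduction

A $p$-value is only as reliable as the reference distribution behind it. Suppose a researcher compares blood pressure across three genotypes. The classical $F$-test does not need to know how many subjects have each genotype, because its null distribution is the same for every split. Under differential privacy, Swanberg et al. [11] obtained a much more powerful test by replacing squares with absolute values. The null distribution of their statistic $F_1$ does depend on the group sizes, and those sizes are private.

Their solution is to calibrate the test as though the groups were equal. This is valid only if no other split makes rejection more likely. Because the privacy noise is independent of the data, one might expect it to have no bearing on which split is worst. We show that it can decide the matter: a calibration that is valid under a strong privacy guarantee can become invalid when the guarantee is relaxed.

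### 1.1 Contributions and organization

Section 2 defines the *inflation* $\mathcal I$, the worst-case type I error divided by $\alpha$. It depends on $k$, on $\alpha$, and on a parameter $\lambda$ proportional to $\varepsilon\sqrt N$. Put
$$\tau=\min\{\lambda^2,\,2\log(1/\alpha)\}.$$

In Section 3 we prove that $\mathcal I=1$ at every level whenever $\lambda^2\le\max\{1,(k-2)/7\}$.

In Section 4 we first fix $k$ and let $\tau\to\infty$. The inflation tends to $2^{k-1}/\binom{k}{k/2}$ for even $k$ and to infinity for odd $k$. We then give our main result:
$$k\to\infty,\quad \frac{\tau}{4k\log k}\to\beta\qquad\Longrightarrow\qquad \mathcal I\to\max\{1,\beta\}.$$
When $\beta<1$, the inflation is exactly 1 for all large $k$.

Section 5 gives a small change to the simulation that removes the inflation, and describes a separate failure caused by very small groups.

## 2 Background

We first recall the test and reduce its type I error to a Gaussian problem. We then discuss earlier work.

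### 2.1 The $F_1$ Test

A database has $N$ values $y_i$ with group labels $c_i\in\{1,\dots,k\}$. Group $j$ has size $n_j$ and mean $\bar y_j$, and the grand mean is $\bar y$. Let
$$SA=\sum_j n_j|\bar y_j-\bar y|,\qquad SE=\sum_i|y_i-\bar y_{c_i}|.$$
The test of [11] releases $\widehat{SA}$ and $\widehat{SE}$ by adding Laplace noise of scales $4/(\rho\varepsilon)$ and $3/((1-\rho)\varepsilon)$. It compares $\widehat{SA}/\widehat{SE}$ with the same ratio on simulated normal databases. These have equal groups, mean $0.5$ and standard deviation $\hat\sigma=\sqrt{\pi/2}\,\widehat{SE}/(N-k)$. As in [11], we model the null data as i.i.d. $\mathcal N(\mu_0,\sigma^2)$, without clipping.

### 2.2 The Null Distribution

An *allocation* is a probability vector $p\in\mathbb R^k$, and $u=(1/k,\dots,1/k)$. Let $B_j\sim\mathcal N(0,p_j)$ be independent, and set
$$S=\sum_jB_j,\qquad T=\sum_j|B_j|,\qquad X=B-Sp,\qquad V_p=\sum_j|X_j|.$$
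The vector $X$ is independent of $S$ and has the law of $B$ given $S=0$. If $p_j=n_j/N$, then for every $N$
$$\frac{\widehat{SA}}{\sigma\sqrt N}\overset d=V_p+L,\qquad L\sim{\sf Lap}(1/\lambda),\qquad \lambda=\frac{\rho\varepsilon\sigma\sqrt N}{4},$$
with $L$ independent of $B$. We allow $\lambda=\infty$, meaning $L=0$.

**Definition 1 (Inflation).** Let $Q_p(t)=\Pr[V_p+L>t]$. For $\alpha\in(0,1/2]$, let $t^*>0$ solve $Q_u(t^*)=\alpha$. The inflation is $\mathcal I=\max_pQ_p(t^*)/\alpha$.

Since $Q_p(t^*)$ is continuous in $p$, upper bounds need only be proved for *positive* allocations, those with every $p_j>0$.

**Proposition 1 (Large-Sample Error).** *Fix $k,\sigma,\rho,\alpha$. Let $N$ and the number of simulations tend to infinity, with $n_j/N\to p_j$ and $\rho\varepsilon\sigma\sqrt N/4\to\lambda\in(0,\infty]$. Then the type I error of the $F_1$ test tends to $Q_p(t^*)$.*

*Proof.* The quantity $\widehat{SE}$ differs from $\sum_i|y_i-\mu_0|$ by $O_P(\sqrt N)$. Hence $\hat\sigma\to\sigma$ in probability, and $\sqrt{2N/\pi}\,\widehat{SA}/\widehat{SE}$ converges in law to $V_p+L$. The simulated ratios converge in the same way to $V_u+L$. As $Q_u$ is continuous and strictly decreasing on $(0,\infty)$, the simulated critical value converges to $t^*$. ∎

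We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, $\bar\Phi=1-\Phi$, and $\phi_v$ for the $\mathcal N(0,v)$ density. For a given $t$, let $h(y)=\Pr[y+L>t]$, so that $Q_p(t)=\mathbb E\,h(V_p)$. The letters $c$ and $C$ denote positive constants.

We use the following form of Anderson's inequality [1].

**Fact 1.** *If $Y$ is a centered Gaussian vector and $a$ is a fixed vector, then $\|Y+sa\|_1$ is stochastically nondecreasing in $|s|$.*

Indeed, $\Pr[\|Y+sa\|_1\le z]$ is even in $s$, and it is log-concave because marginals of log-concave functions are log-concave [9].

### 2.3 Related Work

Without the grand mean, the problem is solved. Yu [14, Theorem 2] shows that for i.i.d. standard normal $Z_j$,
$$\sum_j\sqrt{p_j}\,|Z_j|\ \text{ is stochastically dominated by }\ W_k=k^{-1/2}\sum_j|Z_j|. \tag{1}$$
Our results show that conditioning on $S=0$ changes the answer. Like Yu and Proschan [10], we compare allocations two coordinates at a time. Extremal weights that depend on the level also arise for Gaussian quadratic forms [12].

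Pomatto, Strack and Tamuz [8] showed that independent noise can turn an inequality between means into stochastic dominance. Mu et al. [6] quantify this for bounded gambles through a bound on the logarithmic derivative of the noise density. We borrow that idea in Section 3. Our variables are unbounded, and one noise level must work for all allocations at once.

The variable $V_p$ is also the limiting scaled $\ell_1$ error of an empirical distribution. Its tails are usually bounded by summing over subsets [13], and Lemma 2 is a two-sided Gaussian version of that argument. The appendices use exponential tilting in the manner of Bahadur and Rao [2].

Other private tests obtain validity by subsampling [4] or permutation [5]. They do not address the calibration studied here.

### 2.4 Prior work on unequal group sizes

Swanberg et al. [11, Appendix B] prove that equal groups maximize $\mathbb E[SA]$. They support the corresponding claim for critical values by simulation, and note that it lacks a complete proof.

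Couch et al. [3, Section 3.3] rely on the same claim for their absolute-value Kruskal–Wallis test. By the central limit theorem for rank sums, their statistic has the same limit $V_p+L$, with $\lambda=\varepsilon\sqrt{N/48}$. Our results therefore describe that test too. We know of no earlier proof or refutation of the claim.

## 3 Validity Under Strong Privacy

### 3.1 Equalizing Two Groups

Let $k\ge3$ and let $p\ne u$ be positive. Label the groups so that $p_1$ is largest and $p_2$ is smallest, and let $\tilde p$ replace both by their average. Put $q=p_1+p_2$ and $\eta=(p_1-p_2)/q$. Let $S'$ and $T'$ be the sums $S$ and $T$ restricted to $j\ge3$.

Let $\psi_a$ be the centered bivariate normal density with both variances $q$ and correlation $a$. Define
$$\Delta_a(s,r)=\psi_a(s,r)-\psi_a(s,-r),\qquad \kappa(s,r)=\mathbf 1_{\{|s|<r\}}\int_{-r}^r\big(\psi_\eta(s,x)-\psi_0(s,x)\big)\,dx.$$
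Note that $\Delta_a(s,r)>0$ when $a,s,r>0$.

**Lemma 1 (Pair Identity).** *We have*
$$Q_{\tilde p}(t)-Q_p(t)=\sqrt{2\pi}\;\mathbb E\,\kappa(S',\,t-L-T'). \tag{2}$$
*Suppose $G(s,r)$ is continuous and even in $s$, and that $G$ and its Lipschitz constant in $s$ grow at most exponentially in $r$. Then $\iint\kappa G=2q\int_0^\eta I_a(G)\,da$, where*
$$I_a(G)=\int_0^\infty\Delta_a(r,r)G(r,r)\,dr-\iint_{0<s<r}\Delta_a\,\partial_sG\,ds\,dr. \tag{3}$$

*Proof.* The pair $(B_1+B_2,B_1-B_2)$ has density $\psi_\eta$, and $|B_1|+|B_2|$ is the larger of its two absolute values. Conditioning on $S=0$ sets $B_1+B_2=-S'$ and divides by $\phi(0)$. Subtracting the resulting expressions for $1-Q_p$ and $1-Q_{\tilde p}$ gives (2).

Plackett's identity [7] states that $\partial_a\psi_a=q\,\partial_s\partial_x\psi_a$. Hence $\kappa=q\int_0^\eta\partial_s\Delta_a\,da$ for $|s|<r$, and integrating by parts in $s$ gives (3). ∎

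### 3.2 A Guarantee at Every Level

**Theorem 1 (Validity).** *If $\lambda^2\le\max\{1,(k-2)/7\}$, then $Q_p(t)\le Q_u(t)$ for all $p$ and $t$.*

*Proof.* For $k=2$ this follows from $V_p\overset d=2\sqrt{p_1p_2}\,|Z|$. Let $k\ge3$, and suppose $p\neq u$ maximizes $Q_p(t)$ subject to $\min_jp_j\ge\delta>0$. We show that $\partial Q_p/\partial\eta<0$. This is a contradiction, and letting $\delta\to0$ then proves the theorem.

Put $n=1-q$ and $w=h'$, so that $|w'|\le\lambda w$. Given $S'=s$, the variable $T'$ has the law of
$$U_s=\sum_{j\ge3}|Y_j+sp_j/n|,\qquad Y_j=B_j-S'p_j/n.$$
Thus $(S',t-L-T')$ has density $G(s,r)=\phi_n(s)\,\mathbb E\,w(r+U_s)$. By Lemma 1, it suffices to show that $I_\eta(G)>0$.

The function $s\mapsto U_s$ is convex, with slope $m\in[-1,1]$. Since $\lambda h-w$ is nondecreasing, Fact 1 shows that $\mathbb E(\lambda h-w)(r+U_s)$ is nondecreasing in $s>0$. Differentiating gives
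$$\partial_sG(s,r)\le\phi_n(s)\,\mathbb E\big[(\lambda m-s/n)\,w(r+U_s)\big]. \tag{4}$$

Substitute $s=x-y$ and $r=x+y$, where $0<y<x$. With $\gamma=(1/p_2-1/p_1)/2$,
$$\Delta_\eta(s,r)=\tfrac12\phi_{p_1}(x)\phi_{p_2}(y)\big(1-e^{-\gamma(x^2-y^2)}\big)=\Delta_\eta(x,x)\,e^{-y^2/(2p_2)}\chi(y),$$
where $\chi$ is decreasing and takes values in $[0,1]$. Therefore $I_\eta(G)=\int_0^\infty\Delta_\eta(x,x)G(x,x)(1-A(x))\,dx$, where
$$A(x)=2\int_0^x\chi(y)\,e^{-y^2/(2p_2)}\,\frac{\partial_sG(s,r)}{G(x,x)}\,dy.$$
We show that $A(x)<1$.

Convexity and the slope bound give $0\le(r+U_s)-(x+U_x)\le(1-m)y$. Hence $w(r+U_s)\le e^{\lambda(1-m)y}w(x+U_x)$. Also $\phi_n(s)=\phi_n(x)e^{sy/n+y^2/(2n)}$. Put $K=1/p_2-1/n$, and write $z=\lambda m-s/n$ in (4). We obtain
$$A(x)\le2\int_0^x\ \max_{0\le z\le(\lambda-s/n)_+}z\,e^{(\lambda-z)y-Ky^2/2}\,dy. \tag{5}$$
If $k\ge4$, then $n\ge(k-2)p_2$ and $p_2\le1/k$ give $K\ge k(k-3)/(k-2)\ge k-2$.

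**Case 1: $k\ge4$ and $\lambda\le1$.** The exponent in (5) is at most $1/(2K)\le1/k$. So $A(x)\le\lambda^2n\,e^{1/k}\le(1-1/k)e^{1/k}<1$.

**Case 2: $k\ge4$ and $\lambda^2\le(k-2)/7$.** For $0<b\le1$ we have $\log b\le-2(1-b)^2$. Taking $b=z/\lambda$ and completing the square gives $ze^{(\lambda-z)y}\le\lambda e^{\lambda^2y^2/8}$. So
$$A(x)\le\lambda\sqrt{2\pi/(K-\lambda^2/4)}\le\sqrt{2\pi/6.75}<1.$$

**Case 3: $k=3$ and $\lambda\le1$.** Here $U_s=s$ and $p_2\le n\le1/2$, so $K\ge0$. By (4),
$$A(x)\le2\int_0^x(\lambda-s/n)\,\big[\chi(y)e^{-Ky^2/2}\big]\,e^{y(x-y)/n}\,dy.$$
The first factor increases in $y$, the bracket decreases, and the last factor is a weight symmetric about $x/2$. Chebyshev's integral inequality gives $A(x)\le2x\,(\lambda-x/(2n))_+\,e^{x^2/(4n)}$. This is at most $n\lambda^2e^{n\lambda^2}\le\sqrt e/2<1$. ∎

With the values $\sigma=0.15$ and $\rho=0.7$ used in [11], Theorem 1 applies whenever $N\varepsilon^2\le1450$. This includes their example with $N=350$ and $\varepsilon=1$.

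## 4 The Least Favorable Allocation

We have $V_p=\max_\xi\xi\cdot X$ over $\xi\in\{\pm1\}^k$, and $\xi\cdot X$ has variance $1-(\xi\cdot p)^2$. The far tail therefore counts the sign patterns that divide the data nearly in half. With two large equal groups and $k-2$ small ones, half of all patterns do so. The small groups must still be large enough to make those patterns distinguishable, and this trade-off sets the threshold.

### 4.1 Tail Estimates

Let $v=\min\{t,\lambda\}$, $v_\pm=v\pm\sqrt v$, $e_v=\exp(-(\sqrt v-1)^2/2)$ and $H=\Pr[Z+L>t]$. In this section $m=\xi\cdot p$, with $\xi$ uniform on $\{\pm1\}^k$.

**Lemma 2 (Tail Bounds).** *If $p$ is positive, $v\ge9$ and $0<\delta<1$, then*
$$\frac{Q_p(t)}{2^kH}\le\mathbb E\,e^{-(v_-^2-1)m^2/2}+Ce_v, \tag{6}$$
$$\frac{Q_p(t)}{2^kH}\ge(1-e_v)\Big(1-\sum_j\bar\Phi\Big(\frac{v_-\sqrt{p_j}}{1+\delta}\Big)\Big)\,\mathbb E\Big[e^{-v_+^2m^2/(2(1-\delta^2))};\,|m|\le\delta\Big]. \tag{7}$$

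*Proof.* The density of $V_p$ is $f(y)=\sum_\xi\phi_{1-m^2}(y)\pi_\xi(y)$. The sum is over nonconstant $\xi$, and $\pi_\xi(y)$ is the probability that $X$ has signs $\xi$ given $\xi\cdot X=y$. Under this conditioning, $\xi_jX_j$ is normal with mean $yp_j/(1+\xi_jm)$ and variance at most $p_j$. Hence
$$1-\sum_j\bar\Phi\big(y\sqrt{p_j}/(1+|m|)\big)\le\pi_\xi(y)\le1.$$
For $y\ge1$ we also have
$$e^{-y^2m^2/(2(1-m^2))}\le\phi_{1-m^2}(y)/\phi(y)\le e^{-(y^2-1)m^2/2}.$$

Now $Q_p(t)/H=\int(f/\phi)\,d\nu$, where $\nu$ is the probability measure with density $\phi h/H$. The function $h$ is log-concave, with $h'/h=\lambda$ below $t$ and $h'/h\le\lambda e^{-\lambda}<1$ above $t+1$. So the mode $y_0$ of $\nu$ lies in $[v,v+1]$, as it also does when $\lambda=\infty$.

Moving a further distance $z$ away from $y_0$ multiplies the density of $\nu$ by at most $e^{-z^2/2}$. Thus $\nu$ has mass at most $e_v$ outside $[v_-,v_+]$. Finally, the range $y<1$ contributes at most $h(1)/H\le C\nu([1,2])\le Ce_v$. Both bounds follow. ∎

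**Lemma 3 (Critical Value).** *At $t=t^*$ we have $v^2\le\tau+2k$. If $\tau\to\infty$, then $v^2\ge(1-k^{-2}-o(1))\tau$.*

*Proof.* We have $h(y)\le e^{v(y-t)}$ and $\mathbb E\,e^{vV_u}\le2^ke^{v^2/2}$, so $\alpha\le2^ke^{-v^2/2}$. For the second claim, choose $\xi$ with $|\xi\cdot u|\le1/k$. Then $\alpha\ge\frac12\Pr[|\xi\cdot X|>t]\ge\bar\Phi(t/\sqrt{1-k^{-2}})$. ∎

### 4.2 A Fixed Number of Groups

**Theorem 2 (Inflation for Fixed $k$).** *Fix $k\ge3$ and let $\tau\to\infty$. Then $\mathcal I\to2^{k-1}/\binom k{k/2}>1$ if $k$ is even, and $\mathcal I\to\infty$ if $k$ is odd.*

*Proof.* Take $t=t^*$, so that $v\to\infty$ by Lemma 3. Flipping the sign of the largest group changes $m$ by at least $2/k$. Hence $\Pr[|m|\ge1/k]\ge1/2$, and (6) gives $\max_pQ_p\le(1+o(1))2^{k-1}H$.

For the reverse inequality, give $k-2$ groups the proportion $v^{-3/2}$ and divide the remainder equally between the other two. When the two large groups have opposite signs, $vm\to0$. Also $v\sqrt{p_j}\to\infty$ for every $j$. So (7) gives $\max_pQ_p\sim2^{k-1}H$.

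For $p=u$, the same two bounds give $\alpha/H\to\#\{\xi:\xi\cdot u=0\}$. This count is $\binom k{k/2}$ for even $k$ and $0$ for odd $k$. ∎

The failure is visible at levels used in genetics. Take $k=3$, $\lambda=\infty$ and $\alpha=5\times10^{-8}$. The union bound $\alpha\le6\bar\Phi(3t^*/\sqrt8)$ gives $t^*<5.33$. For the Hardy–Weinberg proportions $p=(\frac14,\frac12,\frac14)$, we get $Q_p(t^*)\ge2\bar\Phi(5.33)>1.9\,\alpha$.

### 4.3 The Sharp Threshold

**Theorem 3 (Threshold).** *Let $k\to\infty$. Let $\lambda\in(0,\infty]$ and $\alpha\in(0,1/2]$ vary so that $\tau/(4k\log k)\to\beta\in[0,\infty]$. Then $\mathcal I\to\max\{1,\beta\}$. If $\beta<1$, then $\mathcal I=1$ for all sufficiently large $k$.*

The upper bound rests on the following proposition, which is proved in Appendices A and B.

**Proposition 2.** *In the setting of Theorem 3, suppose $\beta<\infty$ and $\lambda\ge1$. For each $k$, let $p\neq u$ be a positive allocation with $Q_p(t^*)\ge\alpha$.*

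1. *If $\beta\ge1$, then $\limsup Q_p(t^*)/\alpha\le\beta$.*
2. *If $\beta<1$, then $Q_{\tilde p}(t^*)>Q_p(t^*)$ for all large $k$.*

*Proof of Theorem 3.* Suppose $\mathcal I>1$ along a subsequence. There $\lambda>1$ by Theorem 1. Maximize $Q_p(t^*)$ subject to $\min_jp_j\ge\delta_k>0$. For small enough $\delta_k$, the maximizer has $Q_p(t^*)/\alpha>\max\{1,\mathcal I-1/k\}$ and $Q_{\tilde p}(t^*)\le Q_p(t^*)$. Proposition 2 now gives a contradiction if $\beta<1$, and gives $\limsup\mathcal I\le\beta$ if $1\le\beta<\infty$.

Since $\mathcal I\ge1$, it remains to prove the lower bound for $\beta>1$. If $nz^2\asymp\log n$, then
$$\mathbb E\,e^{-z^2(\xi_1+\dots+\xi_n)^2/2}=\mathbb E\cos^n(zZ)\sim(nz^2)^{-1/2}. \tag{8}$$
Indeed, $\cos^n(zZ)\sim e^{-nz^2Z^2/2}$ uniformly on $|Z|\le n^{1/8}$, and the complement is negligible. The left side of (8) is decreasing in $z^2$.

Fix $1<\gamma<\beta'<\beta$. By Lemma 3, eventually $v_-^2-1\ge4\beta'k\log k$. So (6) and (8) give
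$$\frac{\alpha}{2^kH}\le\frac{1+o(1)}{2\sqrt{\beta'\log k}}.$$

Now give $k-2$ groups the proportion $b=2\gamma\log k/v^2\le1/(2k)$, and divide the remainder equally between the other two. Apply (7) with $\delta=k^{-1/4}$. The sum of normal tails is at most $k^{1-\gamma+o(1)}\to0$.

With probability $1/2$ the large groups have opposite signs. Then $m$ is $b$ times a sum of $k-2$ independent signs, and $|m|>\delta$ has conditional probability at most $2e^{-\sqrt k/2}$. Since $kv^2b^2\le\gamma^2\log k/\beta'$, (8) gives
$$\frac{Q_p(t^*)}{2^kH}\ge\frac{(1-o(1))\sqrt{\beta'}}{2\gamma\sqrt{\log k}}.$$
Thus $\liminf\mathcal I\ge\beta'/\gamma$. Let $\gamma\downarrow1$ and $\beta'\uparrow\beta$. ∎

The transition is abrupt. Just above the threshold, each large group in this construction already holds about a quarter of the data.

For large $k$, inflation requires both $N\varepsilon^2\ge(64-o(1))\,k\log k/(\rho\sigma)^2$ and $\alpha\le k^{-(2-o(1))k}$, so the practical concern is with small $k$. We have not located the exact boundary for a given small $k$, nor made "sufficiently large" in Theorem 3 explicit.

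## 5 Other considerations

### 5.1 A safe reference distribution

The simulator knows that its data have mean $0.5$. If it uses this value in place of the grand mean when computing $SA$, the reference law becomes $W_k+L$.

**Proposition 3.** *For all $k,\lambda,p,t$ we have $Q_p(t)\le\Pr[W_k+L>t]$. For fixed $k\ge3$ and $\tau\to\infty$, the worst-case type I error under this calibration is $(1+o(1))\alpha/2$.*

*Proof.* Since $B=X+Sp$ with $S$ independent of $X$, Fact 1 shows that $T$ stochastically dominates $V_p$. The first claim now follows from (1).

The proof of Lemma 2 applies to $W_k$ with $m$ replaced by $0$. It gives $\Pr[W_k+L>t]\sim2^kH$ as $v\to\infty$, while the proof of Theorem 2 gives $\max_pQ_p(t)\sim2^{k-1}H$. The new critical value is at least $t^*$, so $v\to\infty$ there. ∎

### 5.2 Very small groups

Proposition 1 needs many observations per group, because the law of $SE$ also depends on the allocation.

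**Proposition 4.** *Fix $\varepsilon,\rho,\sigma,\alpha$. Let $N=3k$, with one third of the groups of size 1 and the rest of size 4. As $k\to\infty$, the type I error of the $F_1$ test tends to 1.*

*Proof.* Replacing $\bar y$ by $\mu_0$ changes $SA$ by $O_P(\sqrt k)$. In units of $\sigma\sqrt{2/\pi}$, a group of size $n$ then contributes $\sqrt n$ to $\mathbb E[SA]$ and $\sqrt{n(n-1)}$ to $\mathbb E[SE]$. By the law of large numbers, $\widehat{SA}/\widehat{SE}\to5/(4\sqrt3)>0.72$, and $\hat\sigma$ has a positive limit. The simulated ratios tend to $1/\sqrt2<0.71$. So the $p$-value tends to 0 in probability. ∎

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[2] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.

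[3] S. Couch, Z. Kazan, K. Shi, A. Bray and A. Groce. Differentially private nonparametric hypothesis testing. arXiv:1903.09364.

[4] Z. Kazan, K. Shi, A. Groce and A. Bray. The test of tests: a framework for differentially private hypothesis testing. arXiv:2302.04260.

[5] I. Kim and A. Schrab. Differentially private permutation tests. arXiv:2310.19043.

[6] X. Mu, L. Pomatto, P. Strack and O. Tamuz. Background risk and small-stakes risk aversion. arXiv:2010.08033.

[7] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

[8] L. Pomatto, P. Strack and O. Tamuz. Stochastic dominance under independent noise. arXiv:1807.06927.

[9] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[10] F. Proschan. Peakedness of distributions of convex combinations. *Ann. Math. Statist.* 36, 1965.

[11] M. Swanberg, I. Globus-Harris, I. Griffith, A. Ritz, A. Groce and A. Bray. Improved differentially private analysis of variance. arXiv:1903.00534.

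[12] G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 2003.

[13] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

[14] Y. Yu. Some stochastic inequalities for weighted sums. *Bernoulli* 17, 2011.

## A Appendix: Tilting and a Local Limit Lemma

Assume the hypotheses of Proposition 2 and write $t=t^*$. Constants may depend on $\beta$. Both conclusions can be checked along subsequences. We therefore assume that the numerical sequences below converge in $[-\infty,\infty]$ and that the laws below converge vaguely, possibly with loss of mass.

**Truncated normals.** For $z\ge0$, let $R(z)$ be $\mathcal N(z,1)$ conditioned to be positive. Its density is unimodal and bounded by 1, and
$$\mathbb ER=z+\frac{\phi(z)}{\Phi(z)},\qquad \mathbb ER^2=1+z\,\mathbb ER,\qquad \mathbb E(R-z)^2\le1.$$
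The law of $R-\mathbb ER$ has a uniformly bounded fourth moment. It is continuous in $z\in[0,\infty]$, in both total variation and quadratic Wasserstein distance, and is standard normal at $z=\infty$. Consequently, uniformly in $z$,
$$c\le\operatorname{Var}R(z)\le1,\qquad|\mathbb E\,e^{i\zeta R(z)}|\le(1+c\zeta^2)^{-1/2}. \tag{9}$$
For the last bound, use Taylor's theorem for small $\zeta$, integration by parts for large $\zeta$, and compactness in between.

**The tilt.** Let $P_\theta$ reweight the law of $B$ by $e^{\theta T}/M_p$, where $M_p=2^ke^{\theta^2/2}\prod_j\Phi(\theta\sqrt{p_j})$. Under $P_\theta$ we have $B_j=\xi_jR_j$, with uniform signs $\xi_j$ and $R_j\sim\sqrt{p_j}\,R(\theta\sqrt{p_j})$, all independent. From now on, probabilities and moments of the $B_j$ refer to $P_\theta$.

Let $\ell(x)=-\log\Phi(\sqrt x)$. Since $-\ell'(x)=\phi(\sqrt x)/(2\sqrt x\,\Phi(\sqrt x))$, we have $\ell''(x)\ge cx^{-3/2}e^{-x/2}$. Hence
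$$D(\theta):=\log(M_u/M_p)=\sum_j\big[\ell(\theta^2p_j)-\ell(\theta^2/k)\big]\ge0\qquad(\theta\ge0).$$
Also $|D''|\le1$, because $D''$ is a difference of two variances of $T$, each at most 1.

Let $\mu(\theta)$ be the mean of $T$ for the allocation $u$. It is increasing, with $\theta\le\mu(\theta)\le\theta+\sqrt{2k/\pi}$. Choose $\theta\in[1,\lambda]$ to minimize $|t-\mu(\theta)|$, and set
$$\mu=\mu(\theta),\quad d=t-\mu,\quad\bar x=\theta^2/k,\quad\Sigma^2=\mathbb ER(\sqrt{\bar x})^2,\quad\varsigma=\lim\operatorname{Var}R(\sqrt{\bar x}).$$
Then $\theta\le\max\{1,v\}$. By Lemma 3, $1+\bar x\le\Sigma^2\le C\log k$ and
$$a_*:=\lim\min\{1,\,2\log k/\bar x\}\ge\min\{1,1/(2\beta)\}.$$

If $d>0$, then $\theta=\lambda$. If $d<0$, then $\theta=1$ and $d\ge-4$. To see the last bound, note that $t$ is at least the median of the untilted variable $V_u+L$. That variable has mean $\sqrt{2(k-1)/\pi}$ and, by the Gaussian Poincaré inequality, variance at most 3.

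**The weight.** Let $\omega(dy)$ be proportional to $e^{-\theta y}\Pr[d-L\in dy]$. It has density proportional to $e^{-\theta y-\lambda|y-d|}$, or is a point mass if $\lambda=\infty$. In all cases it is unimodal with a mode at $\min\{d,0\}\in[-4,0]$. Normalize it so that $\omega([-5,1])=1$. Then every interval of length 1 has mass at most 1.

Call group $j$ *regular* if $a_*/2\le kp_j\le2$.

**Lemma 4 (Local Limit).** *Suppose at least $k/3$ groups are regular. There is an event $\mathcal G$ with $P_\theta(\mathcal G^c)\le2e^{-ck}$, determined by $\xi_3,\dots,\xi_k$ and invariant under flipping all signs, with the following property. Restricted to $\mathcal G$, the law of $(S/\Sigma,\,T-\mathbb ET)$ has a density $g(s,y)$ whose derivatives of orders $0$ to $3$ are bounded by $Ce^{-|y|}$. The same holds for $(S',T')$.*

*Proof.* Choose two disjoint sets of at least $k/7$ regular groups, avoiding groups 1 and 2. Let $\mathcal G$ be the event that each sign occurs at least $k/21$ times in the first set. Hoeffding's inequality bounds $P_\theta(\mathcal G^c)$.

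Consider $\mathbb E[e^{i\zeta_1S+i\zeta_2T};\mathcal G]$ under any of the tilts $\theta-1,\theta,\theta+1$. Conditioning on the signs in the first set and using (9), that set contributes a factor of modulus at most
$$\prod_\pm\big(1+c(\zeta_2\pm\zeta_1)^2/k\big)^{-k/42}\le C(1+|\zeta_1|+|\zeta_2|)^{-12}.$$
In the second set, $\mathbb ER_j^2\asymp\Sigma^2/k$ and $\mathbb ER_j^4\le C\Sigma^4/k^2$. Since $|\cos x|\le1-x^2/2+x^4$, that set contributes at most $e^{-c\Sigma^2\zeta_1^2}$ when $\Sigma|\zeta_1|\le c\sqrt k$. For larger $\zeta_1$ we have $\Sigma|\zeta_1|\le\zeta_1^2$.

In both ranges the transform is at most $C(1+\Sigma|\zeta_1|+|\zeta_2|)^{-6}$. Fourier inversion therefore bounds the density and its first three derivatives under each of the three tilts.

Finally, $g(s,y)e^{\pm y}$ is the density under the tilt $\theta\pm1$, multiplied by $\mathbb E\,e^{\pm(T-\mathbb ET)}\le\sqrt e$. This gives the factor $e^{-|y|}$. ∎

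Suppose the law in Lemma 4 converges vaguely to a measure with continuous density $g_\infty$. By the Arzelà–Ascoli theorem,
$$|\partial_s^i(g-g_\infty)(s,y)|\le o(1)\,e^{-|y|/2}\qquad(|s|\le1,\ 0\le i\le2). \tag{10}$$

## B Appendix: Proof of Proposition 2

Let $\Omega(x)=\int_{y<x}e^{-\theta(x-y)}\omega(dy)$, so that $\Omega\le2$. The function $e^{-\theta T}h(T)$ is a multiple of $\Omega(T-\mu)$, with a factor that does not depend on $p$.

Let $J_p$ be $\theta\Sigma$ times the integral of $\Omega(T-\mu)$ against the $P_\theta$-density of $B$ over the hyperplane $S=0$, in the coordinates $B_2,\dots,B_k$. Then
$$1\le Q_p(t)/\alpha=e^{-D(\theta)}J_p/J_u. \tag{11}$$

The density of $R_1$ is at most $\sqrt k$. So any event $\mathcal E$ determined by the signs contributes at most $2\theta\Sigma\sqrt k\,P_\theta(\mathcal E)$ to $J_p$. In particular $J_p\le k^2$ for large $k$. Whenever Lemma 4 applies, we also get
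$$J_p=\int\omega(dy)\int_0^\infty\theta e^{-\theta z}g(0,y+z+b)\,dz+o(1),\qquad b=\mu-\mathbb ET=D'(\theta). \tag{12}$$
For the allocation $u$ we have $b=0$, and Lyapunov's central limit theorem gives $g_\infty(s,y)=\phi(s)\phi_\varsigma(y)$. By (10) and (12), $c\le J_u\le C$.

**Step 1: Few groups are small.** By (11), $D(\theta)\le C\log k$. Subtract from $\ell$ its tangent at $\bar x$. This leaves $D(\theta)$ unchanged and makes every summand nonnegative.

Fix $0<\gamma<a_*/2$. A group with $kp_j\le a_*-2\gamma$ then contributes at least
$$\int_{(a_*-2\gamma)\bar x}^{(a_*-\gamma)\bar x}\big(x-(a_*-2\gamma)\bar x\big)\ell''(x)\,dx\ge c\gamma^2\sqrt{\bar x}\,e^{-(a_*-\gamma)\bar x/2}\ge c\gamma^2k^{-1+\gamma/2}.$$
The last inequality uses $\bar x\ge1/k$ when $\bar x\le1$, and $a_*\bar x\le(2+o(1))\log k$ otherwise. So there are only $o(k)$ such groups.

At most $k/2$ groups have $kp_j>2$, so Lemma 4 applies to $p$. Now (12) gives $J_p\le C$, and (11) gives $D(\theta)\le C$. From $0\le D(\theta\pm1)\le D(\theta)\pm b+1/2$ we get $|b|\le C$.

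**Step 2: The limit law.** We claim that $(S/\Sigma,T-\mathbb ET)$ has vague limit $f(s)\phi_\varsigma(y)$, where $f=\phi_{s_*^2}*\nu_Y$. Here $\phi_{s_*^2}$ comes from a set $\mathcal A$ of groups, and $\nu_Y$ is the vague limit of the contribution $Y$ of the others. If $s_*=\infty$, we take $f=0$. Write $m_*=\lim\sum_{j\notin\mathcal A}p_j$.

*Case 1: $\bar x$ is bounded.* Then $a_*=1$, and Step 1 gives $\|p-u\|_1\to0$. Choose $\mathcal A$ to contain $k-o(k)$ groups on which $kp_j\to1$ uniformly, so that $m_*=0$. These groups obey the same central limit theorem as $u$, so $s_*=1$. The others contribute $o_P(1)$ to $T-\mathbb ET$ and an independent term $Y$ to $S/\Sigma$.

*Case 2: $\bar x\to\infty$.* For fixed $A$, the groups with $\theta\sqrt{p_j}\le A$ have total proportion at most $A^2/\bar x\to0$. Coupling each centered $R_j$ with a normal variable shows that $T-\mathbb ET$ converges to $\mathcal N(0,1)$, and here $\varsigma=1$.

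Also $\mathbb E(S-\theta\,\xi\cdot p)^2\le1$ and $\Sigma^2\sim\bar x$, so
$$S/\Sigma=(1+o(1))\sqrt k\,\xi\cdot p+o_P(1).$$
The signs are independent of $T$. Take
$$\mathcal A=\{j:kp_j\le k^{1/4}\},\qquad s_*^2=\lim k\sum_{j\in\mathcal A}p_j^2,\qquad Y=\sqrt k\sum_{j\notin\mathcal A}\xi_jp_j.$$
The central limit theorem for the groups in $\mathcal A$ proves the claim.

We next bound $f(0)$.

- If $m_*=0$, then $s_*\ge1$, by Cauchy–Schwarz in Case 2. So $f(0)\le\phi(0)$, with equality only if $s_*=1$ and $Y\to0$ in probability.
- If $m_*>0$, we are in Case 2, and Step 1 gives $s_*\ge a_*$. We show that $\nu_Y$ has mass at most $1/2$. If $\sqrt kp_1\to\infty$, this follows by conditioning on all signs except $\xi_1$. Otherwise $Y$ has bounded summands and variance at least $(m_*-o(1))k^{1/4}$, so $\nu_Y=0$ by the central limit theorem. Hence $f(0)\le\phi(0)/(2a_*)$.

**Step 3: Comparison with equal groups.** Suppose $\theta\to\infty$. In both cases of Step 2, $\sum_jp_j\operatorname{Var}R(\theta'\sqrt{p_j})\to\varsigma$ whenever $\theta'/\theta\to1$, and the same is true for $u$. Thus $D''\to0$ uniformly on $[\theta-A,\theta+A]$ for each fixed $A$. It follows that $0\le C\pm Ab+o(1)$, and so $b\to0$. By (10)–(12),
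$$1\le\limsup Q_p(t)/\alpha\le f(0)/\phi(0)\le\max\{1,1/(2a_*)\}\le\max\{1,\beta\}. \tag{13}$$
If $\beta\ge1$, then $\theta\ge v-\sqrt k\to\infty$ by Lemma 3. This proves part 1.

Now let $\beta<1$, so that $a_*>1/2$. If $\theta\to\infty$, then (13) forces $m_*=0$, $s_*=1$ and $Y\to0$. If $\theta$ is bounded, the same conclusions hold because we are in Case 1 and $\mathbb EY^2\le C\sum_{j\notin\mathcal A}p_j\to0$. Thus $f=\phi$ and $q\to0$.

We also have $\theta q/\Sigma\to0$. If $1\in\mathcal A$, this follows from $\theta/\Sigma\le\sqrt k$. Otherwise group 1 supplies one of the independent symmetric summands of $Y$, and that summand must tend to 0 in probability. Its absolute value is at least $\theta p_1/\Sigma$ with probability at least $1/2$.

Since $\mathbb E(R_1+R_2)=\theta q+o(1)$ and $\operatorname{Var}(R_1+R_2)\le q$, the pair $(S'/\Sigma,T'-\mathbb ET')$ also has limit density $\phi(s)\phi_\varsigma(y)$.

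**Step 4: Equalizing increases the tail.** By (2) and a change of measure, $Q_{\tilde p}(t)-Q_p(t)$ is a positive multiple of
$$\int\omega(dy)\,\mathbb E\big[e^{\theta r}\kappa(S',r)\big],\qquad r=\mu+y-T'. \tag{14}$$
Put $\Gamma=\eta^2e^{\theta^2q/2}$. We show that $\mathcal G$ contributes at least $k^{-2}\Gamma$ to (14), and that $\mathcal G^c$ contributes $o(k^{-2}\Gamma)$.

*The event $\mathcal G$.* Let $g$ be the density for $(S',T')$ from Lemma 4. The contribution is $\iint\kappa\,e^{\theta r}G$, where
$$G(s,r)=\Sigma^{-1}\int g(s/\Sigma,\;y+\mu-\mathbb ET'-r)\,\omega(dy),\qquad\mu-\mathbb ET'=\theta q+O(1).$$
The function $G$ is even in $s$, and $|\partial_s^2G|\le C\Sigma^{-3}$.

Let $\mathcal R=\{r>0:|r-\theta q|\le1/4\}$. For $0<s<r$ with $r\in\mathcal R$, we eventually have $s/\Sigma\le1/2$. Since $\phi''\le-c$ on $[0,1/2]$, (10) gives $\partial_s^2G\le-c\Sigma^{-3}$ there.

Apply (3) to $e^{\theta r}G$, drop the nonnegative first term, and use $\partial_sG(0,r)=0$. The contribution is at least $\Sigma^{-3}\big(c\,\Pi(\mathcal R)-C\,\Pi(\mathcal R^c)\big)$, where for $r>0$
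$$\Pi(dr)=e^{\theta r}P(r)\,dr,\qquad P(r)=2q\int_0^\eta\!\!\int_0^rs\,\Delta_a(s,r)\,ds\,da.$$

From $\psi_a(s,\pm r)=\phi_q(r)\phi_{q(1-a^2)}(s\mp ar)$ we get $\int_0^\infty s\Delta_a\,ds=ar\phi_q(r)$. Hence $P(r)\le q\eta^2r\phi_q(r)$.

For a lower bound, use $\Delta_a\le2ars\,\psi_a/(q(1-a^2))$. If $a\le1/2$ and $r\ge6\sqrt q$, then $s\le2(s-ar)$ for $s\ge r$, and so
$$\int_r^\infty s\Delta_a\,ds\le\tfrac{32}3\,\mathbb E[Z^2;Z>3]\;ar\phi_q(r)\le\tfrac12ar\phi_q(r).$$
Integrating over $a\le\eta/2$ gives $P(r)\ge q\eta^2r\phi_q(r)/8$ for $r\ge6\sqrt q$.

Now $e^{\theta r}\phi_q(r)=e^{\theta^2q/2}\phi_q(r-\theta q)$. The range $6\sqrt q\le r-\theta q\le7\sqrt q$ shows that $\Pi(\mathcal R)\ge c\Gamma q(\theta q+\sqrt q)$. On the other hand, since $q\to0$,
$$\Pi(\mathcal R^c)\le\Gamma q\,\mathbb E\big[\theta q+\sqrt q|Z|;\ |Z|>1/(4\sqrt q)\big]=o(\Pi(\mathcal R)).$$
As $q\ge1/k$, the contribution of $\mathcal G$ is at least $c\Sigma^{-3}q^{3/2}\Gamma\ge k^{-2}\Gamma$.

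*The event $\mathcal G^c$.* We claim that
$$|\kappa(s,r)|\le C\eta^2(1+r/\sqrt q)^3\phi_q(r)\qquad(r>0). \tag{15}$$
By scaling, take $q=1$, and let $|s|<r$.

If $\eta\le1/2$, then $|\partial_a\partial_s\psi_a(s,r)|\le C(1+r)^3\phi(r)$ for $|a|\le\eta$. Since $\kappa=\int_0^\eta\partial_s(\psi_a-\psi_{-a})\,da$, the claim follows.

If $\eta>1/2$, write $\kappa=\int_{|x|>r}(\psi_0-\psi_\eta)\,dx$. With $z_\pm=(r\pm as)/\sqrt{1-a^2}\ge0$, we have $s^2+z_\pm^2\ge r^2$. Hence
$$\int_{|x|>r}\psi_a(s,x)\,dx=\phi(s)\big(\bar\Phi(z_+)+\bar\Phi(z_-)\big)\le\phi(r),$$
which proves (15).

Given $B$, the variable $r$ in (14) is a translate of $y$, and $\omega$ gives mass at most 1 to each unit interval. So (15) bounds the integral over $y$ by $Ck^2(1+\theta)^3\Gamma$. Multiplying by $P_\theta(\mathcal G^c)\le2e^{-ck}$ gives $o(k^{-2}\Gamma)$.

Therefore (14) is positive for large $k$, which proves part 2. ∎
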